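# The a posteriori error of an fptas for the 0–1 multi-objective knapsack problem on random instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fptas of Bazgan, Hugot and Vanderpooten for the 0–1 multi-objective knapsack problem divides an error $\varepsilon$ among the phases of a dynamic program, and trims the states once every $t$ phases. In their experiments, the error actually made is far below $\varepsilon$ and falls as the number $n$ of items grows. We bound this a posteriori error for a fixed number of objectives, a fixed small $\varepsilon$ and $n\to\infty$. The items are drawn independently from a density bounded above and below on a convex body, and are processed in the order of generation. The capacity is a fixed fraction of the total weight, and only the main dominance relation of the scheme is used.

Up to powers of $\ln(1/\varepsilon)$, the error is with high probability at most $\varepsilon^2+\min\{\varepsilon^2t^2,1/t^2\}$. This is its exact order once $t$ exceeds $\varepsilon^{-1/2}$ by such a power. The error is therefore not monotone in $t$. It is at most about $\varepsilon^2$ for $t=1$, and almost $\varepsilon$ for $t$ slightly above $\varepsilon^{-1/2}$. For $t=\lfloor\log n\rfloor$ it is $\Theta(\varepsilon^2)$, and so does not tend to zero. For uniform items and this last frequency, sorting the items by their smallest profit-to-weight ratio raises the error to $\Theta(\varepsilon)$.

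**Keywords:** multi-objective knapsack problem, approximation, dynamic programming, a posteriori error, probabilistic analysis.

## 1 Introduction

The efficient set of a multi-objective combinatorial problem can be exponentially large, but under mild assumptions it has a $(1+\varepsilon)$-approximation of polynomial size (Papadimitriou and Yannakakis, 2000). A standard way of computing one is to trim a dynamic program: the criterion space is cut into small boxes, and at most one state is kept in each box (Woeginger, 2000; Erlebach et al., 2002). The guarantee is proved by charging every trimming with its largest possible loss.

Bazgan et al. (2009) made this method practical for the 0–1 multi-objective knapsack problem. They introduced an *error function*, which distributes $\varepsilon$ over the phases, and a *frequency* $t$, which allows trimming only at every $t$-th phase. They also measured the *a posteriori error* $\varepsilon^*$, the accuracy that the output really has. On uniform bi-objective instances with $\varepsilon=0.1$, it was $0.0159$ for 100 items and $0.0060$ for 700 items. We ask what lies behind such figures. Does $\varepsilon^*$ tend to zero as $n$ grows? If not, how does it depend on $\varepsilon$? Does it depend on $t$, which has no effect on the guarantee?

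Earlier analyses address other quantities. For random knapsack instances, they cover the value of the linear relaxation (Meanti et al., 1990), the integrality gap (Lueker, 1982; Dyer and Frieze, 1989) and the number of non-dominated states (Beier and Vöcking, 2004; Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015). Breugem et al. (2017) compare the running times of trimming schemes for multi-objective shortest paths. Faster schemes for the single-objective knapsack problem (Chen et al., 2024; Mao, 2024) use different algorithms. For the error made by trimming, we know of no earlier bound other than $\varepsilon^*\le\varepsilon$.

We study the scheme with its main dominance relation alone, on random items taken in the order of generation. There are $p$ objectives, $\varepsilon$ is small and fixed, and $\ell=\ln(1/\varepsilon)$. We prove that, with probability tending to one as $n\to\infty$,
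$$
\varepsilon^*\le C\min\Big\{\ell^{2p+6}\varepsilon^2t^2,\ \ \varepsilon^2+\frac{\ell^{2p+4}}{t^2}\Big\},
$$
$$
\varepsilon^*\ge c\Big(\varepsilon^2+\frac1{t^2}\Big)\qquad\text{if } t\ge C\ell^{p+2}/\sqrt\varepsilon .
$$
These bounds hold for each of the three error functions of Bazgan et al. (2009). Up to logarithmic factors, classical trimming ($t=1$) and rare trimming are thus both quadratically more accurate than guaranteed, while some intermediate frequencies are no more accurate than guaranteed. We also show that sorting the items can destroy the quadratic behavior. We prove no lower bound for $t$ below the stated threshold.

The main new argument concerns small $t$. Two states that have made the same decisions for a long time keep the same relative position. One can then eliminate the other only when the latter reaches a record position within its box, and records are rare. The other tools have known sources. The exponential potential of Section 3.1 is the kind used in online stochastic optimization (Agrawal and Devanur, 2015). Correcting a greedy solution with items of small reduced profit goes back to Lueker (1982) and Dyer and Frieze (1989). The rarity of multivariate records is classical (Barndorff-Nielsen and Sobel, 1966).

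Section 2 defines the algorithm and the instances. Sections 3 and 4 prove the upper and lower bounds. Section 5 discusses the role of the frequency, and Section 6 concludes.

## 2 Preliminaries

Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector.

### 2.1 The fptas and its a posteriori error

Item $k$ has a profit vector $v^k\in(0,1]^p$ and a weight $w^k\in(0,1]$. We write $a^k=(v^k,-w^k)$. A solution $x\in\{0,1\}^k$ on the first $k$ items is identified with the *state*
$$s=\sum_{i\le k}x_ia^i=(v(s),-w(s)).$$
It is feasible if $w(s)\le W$. Its *restriction* to an earlier phase is obtained by forgetting the later items. We assume that distinct subsets of items have distinct weights, which holds almost surely below.

Let $t=O(\log n)$ be a positive integer and $m=\lfloor n/t\rfloor$. *Batch* $j$ consists of items $(j-1)t+1,\dots,jt$, and phase $jt$ is *trimming* $j$. The constant, linear and quadratic error functions of Bazgan et al. (2009) correspond to $d=0,1,2$ in
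$$
\delta_j=\frac{j^d}{\sum_{l=1}^m l^d}\,\ln(1+\varepsilon),\qquad j=1,\dots,m .
$$
The grid $\{0\}\cup\{e^{l\delta_j}:l\in\mathbb Z\}$ cuts the criterion space into boxes. Let $\lfloor v\rfloor_j$ be the lower corner of the box containing $v$. The *offset* of a state $s$ at trimming $j$ is $v(s)-\lfloor v(s)\rfloor_j$. Since $\delta_j\le3\varepsilon/m$, for large $n$ all sides of boxes containing a state, and hence all offsets, are at most
$$b=4\varepsilon t .$$

At trimming $j$, a state $s$ dominates $s'$ if $v(s)\ge\lfloor v(s')\rfloor_j$ and $w(s)\le w(s')$. At the other phases, $s$ dominates $s'$ if $s\ge s'$. At phase $n$, the condition on weights is dropped.

The algorithm starts from $\mathcal C^0=\{0\}$. At phase $k$, it forms the feasible states of $\mathcal C^{k-1}\cup(\mathcal C^{k-1}+a^k)$ and keeps a subset $\mathcal C^k$ with two properties. It is *covering*: every state formed is dominated by a kept one. It is *independent*: no kept state dominates another. The output is $\mathcal C^n$. This is Algorithm 1 of Bazgan et al. (2009), without their two complementary dominance relations and without redistribution of unused error.

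**Definition 1 (A posteriori error)** *The a posteriori error $\varepsilon^*$ is the least $\eta\ge0$ such that every feasible solution $x$ satisfies $v(x)\le(1+\eta)v(s)$ for some $s\in\mathcal C^n$.*

Trimming $j$ loses at most a factor $e^{\delta_j}$ on each profit. Hence $\varepsilon^*\le\varepsilon$. Likewise, for $k<n$, every feasible solution on the first $k$ items is matched within a factor $1+\varepsilon$ by a state of $\mathcal C^k$ that is no heavier.

Before phase $n$, a state can only be discarded in favor of a lighter one. The sets $\mathcal C^k$, $k<n$, are therefore the feasible parts of the sets obtained with $W=\infty$. From now on, $\mathcal C^k$ denotes these larger sets for $k<n$.

**Proposition 1** *Let $jt<n$, and let $y$ be obtained by adding any subset of batch $j$ to a state of $\mathcal C^{(j-1)t}$.*

*(a) Some $s\in\mathcal C^{jt}$ satisfies $v(s)\ge\lfloor v(y)\rfloor_j$ and $w(s)\le w(y)$. In particular, $s\ge y-b\mathbf 1$.*

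*(b) No $s'\in\mathcal C^{jt}$ satisfies $v(y)\ge\lfloor v(s')\rfloor_j$ and $w(y)<w(s')$.*

**Proof:** (a) The relation $\ge$ is preserved when the same item is added to two states. By induction through the batch, a state $\ge y$ is formed at phase $jt$, and a kept state dominates it.

(b) The state $s$ of (a) would dominate $s'$ and be lighter than it, contradicting independence. ∎

### 2.2 Random instances

The vectors $a^k$ are independent copies of a vector $a=(v,-w)$. Its density lies between two positive constants on a convex body $\mathcal K\subseteq[0,1]^p\times[-1,0]$, and vanishes elsewhere. The capacity is $W=\kappa\sum_kw^k$, with $0<\kappa<1$ fixed. After scaling, this covers the continuous versions of the bi-objective types A–D of Bazgan et al. (2009), and of their uniform type A for every $p\ge1$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $p$, $\kappa$ and the density, but not on $\varepsilon$, $t$ or $n$. Throughout, $\varepsilon$ is fixed and smaller than such a constant, $\ell=\ln(1/\varepsilon)$, and $n\to\infty$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n$ and may depend on $\varepsilon$. "With high probability" (whp) means with probability $1-o(1)$. All results below assume this setting and hold for each $d\in\{0,1,2\}$.

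For a non-zero $\lambda=(\lambda_v,\lambda_{p+1})\ge0$, the *$\lambda$-greedy solution* takes exactly the items with $\lambda\cdot a^k>0$. To *flip* an item is to reverse this decision. The *regret* of a state $s$ of phase $k$ is
$$
R(s)=\sum_{i\le k}(\lambda\cdot a^i)^+-\lambda\cdot s=\sum_{i\text{ flipped}}|\lambda\cdot a^i| .
$$
A state has at least the regret of any of its restrictions.

Let $\mu(\lambda)=\mathbb E[a;\lambda\cdot a>0]$, with profit part $\mu_v(\lambda)$. This is continuous in $\lambda$. Put
$$
\Lambda_0=\{\lambda\ge0:\ \|\lambda\|_1=1,\ \mathbb E[w;\lambda\cdot a>0]=\kappa\,\mathbb Ew\}.
$$
This set is compact. By the intermediate value theorem, it contains a vector whose first $p$ coordinates are equal.

For $\lambda\in\Lambda_0$, the hyperplane $\lambda\cdot a=0$ meets the interior of $\mathcal K$. Fix a constant $\rho>0$ so small that this remains true, and $\|\lambda\|_1\le2$, on the compact set $\Lambda=\Lambda_0+[0,2\rho]^{p+1}$. By compactness, for all $\lambda\in\Lambda$ we have $\|\lambda_v\|_1\ge c$ and $\lambda_{p+1}\ge c$, and $\mathcal K$ contains a ball of radius $c$ centered on the hyperplane. This gives three facts, uniformly on $\Lambda$.

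- **(F1)** $\Pr(|\lambda\cdot a|\le r)\le Cr$ for all $r>0$.
- **(F2)** $\mathcal K\cap\{\lambda\cdot a>0\}$ contains an axis-parallel cube of side $c$. In particular, $\mu_v(\lambda)\ge c\mathbf 1$.
- **(F3)** The density of $(v,\lambda\cdot a)$ is at least $c$ on $B\times[-c,c]$, for some axis-parallel cube $B\subset\mathbb R^p$ of side $c$.

The next statement does not depend on the order in which the items are processed.

**Proposition 2** *The following hold whp.*

*(a) Every feasible solution $x$ satisfies $v(x)\le n\mu_v(\lambda)+o(n)\mathbf 1$ for some $\lambda\in\Lambda_0$.*

*(b) For a fixed $\lambda\in\Lambda_0$, we have $\varepsilon^*\ge\min_{s\in\mathcal C^n}R(s)/n-o(1)$.*

*(c) For fixed $\lambda\in\Lambda_0$ and $\eta>0$, every solution with at least $\eta n$ flipped items has regret at least $c\eta^2n$.*

**Proof:** (a) The compact convex set $Z=\{\mathbb E[\chi(a)a]:0\le\chi\le1\}$ has support function $\mathbb E(\lambda\cdot a)^+$. The convex hull of all solutions, divided by $n$, has support function $n^{-1}\sum_k(\lambda\cdot a^k)^+$. These functions are uniformly Lipschitz, so the law of large numbers holds uniformly on the unit sphere. Thus every solution, divided by $n$, is within $o(1)$ of a point of $Z$. If the solution is feasible, multiplying this point by $1-o(1)$ gives a point $y\in Z$ of weight at most $\kappa\mathbb Ew$.

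Among the points of $Z$ with weight at most $\kappa\mathbb Ew$ and profits at least those of $y$, choose $y'$ with the largest sum of profits. Every such maximizer has weight exactly $\kappa\mathbb Ew$, since otherwise $\chi$ could be increased. Hence no other point of $Z$ is $\ge y'$, and $y'$ maximizes some $\lambda\ge0$ with $\|\lambda\|_1=1$ over $Z$. This forces $y'=\mu(\lambda)$, and so $\lambda\in\Lambda_0$.

(b) The greedy solution on the first $n-\lceil n^{3/4}\rceil$ generated items is feasible whp, and has profits $n\mu_v(\lambda)+o(n)$. Some output state $s$ thus has $v(s)\ge(1-\varepsilon^*)n\mu_v(\lambda)-o(n)\mathbf 1$. Its weight is at most $n\kappa\mathbb Ew+o(n)$. Therefore $\lambda\cdot s\ge n\lambda\cdot\mu(\lambda)-\varepsilon^*n-o(n)$, that is, $R(s)\le\varepsilon^*n+o(n)$.

(c) By (F1), at most $\eta n/2$ items have $|\lambda\cdot a^k|\le c\eta$, whp. ∎

### 2.3 Corrections within a batch

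A long batch allows the profit of the greedy solution to be adjusted accurately, with little regret.

**Proposition 3** *Let $\lambda\in\Lambda$, $U\ge0$ and $N=U+\ell^{p+2}$, and suppose $t\ge CN$. With probability at least $1-\varepsilon$, a given batch has the following property. For every $u\in[-U,U]^p$, one can flip items of the batch so that the profit changes by a vector of $u+[0,\varepsilon^2]^p$, with regret at most $CN^2/t$.*

**Proof:** Call an item *cheap* if $|\lambda\cdot a|\le C_1N/t$, where $C_1$ is a large constant. By (F3), the number of cheap items is binomial with mean at least $cC_1N$. Given which items are cheap, the profit changes caused by flipping them are independent. By (F1) and (F3), each has density at least $c$ on $B\cup(-B)$.

The sum of two such changes has density at least $c$ on a cube $[-c_1,c_1]^p$, with $c_1\le1$. Its law is therefore a mixture that gives constant weight to the uniform law on this cube. Group the first cheap items in pairs. By Chernoff's bound, with probability at least $1-\varepsilon/3$, at most $CN$ cheap items provide $C_2N$ independent uniform vectors. Here $C_2$ can be made as large as we wish by increasing $C_1$. Flipping any of these items has total regret at most $CN^2/t$. Rescale the cube to $[-1,1]^p$, and split the vectors into two halves.

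The first half makes a coarse correction. Let $e_1,\dots,e_p$ be the unit vectors. With probability at least $1-\varepsilon/3$, this half contains at least $5pU/c_1+1$ vectors within $\ell_1$-distance $1/20$ of each of the points $\pm e_i/4$. As long as the remaining target has a coordinate of absolute value above $1/2$, a suitable one of these vectors reduces its $\ell_1$-norm by at least $1/5$. Every target is thus brought into $[-1/2,1/2]^p$.

The second half makes a fine correction. Let $\eta=\varepsilon^2/2$, and let $Q\subseteq[-1,1]^p$ be a cube of side $\eta$. Take a group of $h=\lceil p\log_2(1/\eta)\rceil$ vectors, and put $M=2^h\eta^p\ge1$. Let $X$ count the non-empty subsets of the group whose sum lies in $Q$.

A sum of at most $h$ independent uniform variables on $[-1,1]$ has density at least $c/\sqrt h$ on $[-1,1]$, by the local limit theorem. Hence $cMh^{-p/2}\le\mathbb EX\le M$. Given two distinct non-empty subsets, one contains a vector that the other does not. Exposing this vector last shows that both sums lie in $Q$ with probability at most $\eta^{2p}$. Thus $\mathbb EX^2\le M+M^2$, and
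$$\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c\ell^{-p}.$$
We have $cC_2\ell^{p+1}$ disjoint groups. For $C_2$ large, with probability at least $1-\varepsilon/3$, every cube of the grid $\eta\mathbb Z^p$ inside $[-1,1]^p$ contains a subset sum. Finally, each cube $u'+[0,\varepsilon^2]^p$ with $u'\in[-1/2,1/2]^p$ contains one of these grid cubes. ∎

## 3 Upper bounds on the a posteriori error

Section 3.1 reduces the problem to following one well-chosen state for a short time. We then do this in two ways, one suited to small $t$ (Section 3.2) and one to large $t$ (Section 3.3).

### 3.1 From local losses to the a posteriori error

Fix a constant $c_0$ such that $\mu_v(\lambda)\ge2c_0\mathbf 1$ on $\Lambda$.

**Definition 2 (Leader)** *Let $k$ be a multiple of $t$ with $\varepsilon n\le k\le(1-\varepsilon^2)n$. A state $s\in\mathcal C^k$ is a leader for $\lambda\in\Lambda$ if $v(s)\ge c_0\varepsilon n\mathbf 1$ and every $z\in\mathcal C^k$ with $z\ge s-(3/\varepsilon)\mathbf 1$ satisfies*
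$$\|z-s\|_\infty\le6\varepsilon^{-3}\qquad\text{and}\qquad\lambda\cdot(z-s)\le b .$$

**Definition 3 (Loss rate)** *The loss rate is at most $\gamma$ if the following holds, given the first $k$ items and any leader $s\in\mathcal C^k$ for any $\lambda\in\Lambda$. There are a stopping time $\tau\in\{t,2t,\dots\}$ for the subsequent items, and a vector $D$ determined by the first $\tau$ of them, such that:*

- *$\tau$ and $\|D\|_\infty$ are uniformly $O(\log n)$;*
- *$\mathcal C^{k+\tau}$ contains a state $\ge s+D$;*
- *the loss $L=\sum_{i=1}^{\tau}(\lambda\cdot a^{k+i})^+-\lambda\cdot D$ satisfies $\mathbb EL\le\gamma\,\mathbb E\tau$.*

**Proposition 4** *If the loss rate is at most $\gamma\ge0$, then $\varepsilon^*\le C(\gamma+\varepsilon^2)$ whp.*

**Proof:** We may assume $\gamma\le\varepsilon$. Put $\gamma'=\gamma+\varepsilon^2$. Fix $\lambda^0\in\Lambda_0$, let $\mu=\mu(\lambda^0)$, and define
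$$
\Phi(y)=(\lambda^0+\varepsilon^2\mathbf 1)\cdot y-\rho\sqrt n\,\ln\sum_{i=1}^{p+1}e^{-y_i/\sqrt n},
\qquad X_k=\max_{s\in\mathcal C^k}\Phi(s-k\mu).
$$
The gradient of $\Phi$ lies in $\Lambda$ and has all its coordinates at least $\varepsilon^2$. The Hessian has norm at most $C/\sqrt n$.

Let $\Omega_k$ be the event that the $\lambda^0$-greedy solution on the first $k$ items is within $n^{2/3}$ of $k\mu$ in every coordinate. By Hoeffding's inequality, whp $\Omega_k$ holds for all $k$. On $\Omega_k$, every state $s$ of phase $k$ has $\lambda^0\cdot(s-k\mu)\le n^{2/3}$. The second term of $\Phi(y)$, with its sign, is at most $\rho\min_iy_i$. Hence
$$
\rho\min_i(s-k\mu)_i\ \ge\ \Phi(s-k\mu)-C\varepsilon^2k-n^{2/3}.\tag{1}
$$
Applying the a priori guarantee to the greedy solution gives, on $\Omega_k$,
$$
X_k\ge-C\varepsilon k-Cn^{2/3}.\tag{2}
$$

We claim that, on $\Omega_k$ and for $k$ as in Definition 2, a state $s$ attaining $X_k$ is a leader for $\lambda=\nabla\Phi(s-k\mu)$. The bound on $v(s)$ follows from (1) and (2). Let $z\in\mathcal C^k$ satisfy $z\ge s-(3/\varepsilon)\mathbf 1$. The bounds on the gradient give
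$$
0\ge\Phi(z-k\mu)-\Phi(s-k\mu)\ge-6/\varepsilon+\varepsilon^2\max_i(z_i-s_i+3/\varepsilon).
$$
So $\|z-s\|_\infty\le6\varepsilon^{-3}$. Taylor's formula then gives $\lambda\cdot(z-s)\le C\varepsilon^{-6}/\sqrt n\le b$, which proves the claim.

Take $\tau$ and $D$ for this leader. Since $\Phi$ is increasing,
$$
X_{k+\tau}-X_k\ \ge\ \lambda\cdot(D-\tau\mu)-O(n^{-1/2}\log^2n).
$$
We have $\mathbb E(\lambda\cdot a)^+\ge\lambda\cdot\mu$. By Wald's identity, the variable $Y=\lambda\cdot(D-\tau\mu)+\gamma\tau$ thus has non-negative conditional expectation. Moreover, $|Y|=O(\log n)$.

Start at the first trimming phase $k\ge\varepsilon n$, where $X_k\ge-C\varepsilon^2n$ by (2). Repeat the step $k\to k+\tau$ until $k\ge(1-C_3\gamma')n$, where $C_3\ge1$ is a constant, or until $\Omega_k$ fails. By Azuma's inequality, the sum of the variables $Y$ is at least $-n^{2/3}$ whp. So whp we reach a phase $k=(1-C_3\gamma')n+O(\log n)$ with $X_k\ge-C\gamma'n$. By (1), some $s\in\mathcal C^k$ satisfies
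$$s\ge k\mu-C\gamma'n\mathbf 1,$$
with $C$ independent of $C_3$.

Since $W=n\kappa\mathbb Ew+o(n)$, this state is feasible when $C_3$ is large enough. The remaining trimmings lose a factor of at most $1+C\gamma'$. The output therefore contains a state with profits at least $n\mu_v(\lambda^0)-C\gamma'n\mathbf 1$.

Apply this to a finite set of vectors $\lambda^0$ whose images under $\mu$ are $\varepsilon^2$-dense in $\mu(\Lambda_0)$. Proposition 2(a) and $\mu_v\ge2c_0\mathbf 1$ complete the proof. ∎

### 3.2 Small values of $t$

A state that follows the greedy decisions may be replaced at any trimming, at a loss of order $b$. We show that, starting from a leader, only a polylogarithmic number of replacements typically occur before the arrival of an item with $|\lambda\cdot a|$ nearly as small as $b$.

**Theorem 1** *Whp, $\varepsilon^*\le C\ell^{2p+6}\varepsilon^2t^2$.*

**Proof:** Let $K=\lceil C_4\ell^{p+3}\rceil$ and $T=\lfloor c_4/(Kbt)\rfloor$, where $C_4$ is a large constant and $c_4$ a small one. If $T=0$, then $K^2b^2>4c_4\varepsilon$, and the result follows from $\varepsilon^*\le\varepsilon$. So assume $T\ge1$, which gives $Kb\le c_4$ and $Tt\le1/\varepsilon$. By Proposition 4, it suffices to show that the loss rate is at most $CK^2b^2$.

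Let $s_0\in\mathcal C^k$ be a leader for $\lambda$. Number the subsequent batches and trimmings $1,2,\dots$. Let $G_j$ be the sum of the vectors $a$ with $\lambda\cdot a>0$ in batches $1,\dots,j$. Call an item *neutral* if $|\lambda\cdot a|\le3Kb$.

*The stopping rule.* Given $s_{j-1}$, let $y_j=s_{j-1}+G_j-G_{j-1}$. If $y_j$ is kept at trimming $j$, put $s_j=y_j$. Otherwise, let $s_j$ be a state given by Proposition 1(a), and say that a *replacement* occurs at $j$. Stop at the first index $J$ at which $J=T$, or batch $J$ contains a neutral item, or the $K$-th replacement occurs. Then
$$
s_j\ge s_0+G_j-Kb\mathbf 1\qquad(j\le J).\tag{3}
$$
Take $\tau=Jt$ and $D=G_J-Kb\mathbf 1$, so that $L\le2Kb$. We shall prove $\Pr(J=T)\ge1/2$. This gives $\mathbb E\tau\ge c/(Kb)$, and hence the required loss rate.

*The states near the leader.* Let
$$\mathcal W=\{z\in\mathcal C^k:z\ge s_0-(3/\varepsilon)\mathbf 1\}.$$
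For $j\le J$, let $z_j$ be the restriction of $s_j$ to phase $k$. By (3), $z_j\ge s_0-(2Tt+Kb)\mathbf 1$, so $z_j\in\mathcal W$. Put $z_j=z_J$ for $j>J$.

Consider the states obtained from $\mathcal W$ by adding items of the next $T$ batches. Their profits are within $C\varepsilon^{-3}$ of $v(s_0)\ge c_0\varepsilon n\mathbf 1$, and the grid parameter changes by a factor $1+o(1)$ over these batches. Hence there are numbers $b_i\in[c\varepsilon^4,b]$, known at phase $k$, with the following property. Every box that can contain such a state, at phase $k$ or at the next $T$ trimmings, has its $i$-th side in $[(1-o(1))b_i,b_i]$. A box contains at most one kept state, so $|\mathcal W|\le(C\varepsilon^{-7})^p$.

For $z\in\mathcal W$, let $u^j(z)$ be the offset of $z+G_j$ at trimming $j$, whether or not this state is kept. Put
$$x^j_i(z)=1-u^j_i(z)/b_i\in(0,1].$$

*Replacements are records.* Suppose that the $T$ batches contain no neutral item. By (3) and Definition 2, for $j\le J$,
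$$\lambda\cdot(s_j-z_j)\ge\lambda\cdot G_j-2Kb-b\ge\lambda\cdot G_j-3Kb .$$
Any flip would cost more than $3Kb$. Thus $s_j$ makes only greedy decisions after phase $k$, and $s_j=z_j+G_j$.

Suppose that a replacement occurs at $j$, and write $z=z_{j-1}$ and $z'=z_j$. Then $z'\ne z$, $w(z')\le w(z)$ and $v(z')\ge v(z)-u^j(z)$. For $1\le j'<j$, both $z+G_{j'}$ and $z'+G_{j'}$ are restrictions of kept states, so both were kept at trimming $j'$. If $u^{j'}(z)\ge u^j(z)$, the second would have dominated the first at that trimming, which is impossible. Therefore
$$
\text{no } j'\in[1,j)\text{ satisfies }x^{j'}(z)\le x^j(z).\tag{4}
$$

*Records lie near the upper faces.* Let $q\in[\varepsilon,1]^p$. In each grid interval, the values with $x_i\le q_i$ occupy a fraction of at least $q_i/2$. Condition on all items up to batch $j$ except the last item of that batch. This item has density at least $c$ on the cube of (F2), whose side exceeds $4b$ when $c_4$ is small. Consequently,
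$$\Pr\big(x^j(z)\le q\mid\text{batches }1,\dots,j-1\big)\ge c\prod_iq_i .$$

Let $\mathcal G$ be the following event, where $C_5$ is a large constant. For all $z\in\mathcal W$, all $j\le T$ and all $q\in\{1,\frac12,\frac14,\dots\}^p$ with $\prod_iq_i\ge C_5\ell/j$, some $j'\in[1,j)$ has $x^{j'}(z)\le q$.

These vectors $q$ lie in $[\varepsilon,1]^p$, and they exist only for $j\ge2$. Each triple $(z,j,q)$ therefore fails with probability at most $\varepsilon^{cC_5}$. There are at most $\varepsilon^{-C}$ triples, so $\Pr(\mathcal G)\ge7/8$.

Say that $z$ is *exposed* at $j$ if $\prod_ix_i^j(z)<2^pC_5\ell/j$. On $\mathcal G$, property (4) implies that $z$ is exposed at $j$. Otherwise, rounding each $x_i^j(z)$ down to a power of two would give an admissible $q\le x^j(z)$.

*Counting replacements.* Call a batch *active* if it contains an item with $\lambda\cdot a>0$. Let $g=\lceil C\ell\rceil$. By (F2), with probability at least $7/8$, any $g$ consecutive batches among the first $T$ include an active one.

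Let $E_j$ be the event that batch $j$ is active and $z_{j-1}$ is exposed at some $j'\in[j,j+g)$ with $j'\le T$. The state $z_{j-1}$ is determined by the earlier batches. Condition on the position of the first item of batch $j$ with $\lambda\cdot a>0$, and on all the other items. The profit vector of this item has density at most $C$ on $[0,1]^p$, and it translates the profit of $z_{j-1}+G_{j'}$. Hence $x^{j'}(z_{j-1})$ has density at most $C$ on $[0,1]^p$.

For $r\le1$, the set $\{x\in[0,1]^p:\prod_ix_i\le r\}$ has volume at most $r(1+\ln(1/r))^{p-1}$. Since $j'\le1/\varepsilon$, it follows that $\Pr(E_j)\le Cg\ell^p/j$. Summing over $j\le T$ and using Markov's inequality, with probability at least $7/8$, at most $C\ell^{p+2}$ of the events $E_j$ occur.

Finally, by (F1) and the choice of $c_4$, with probability at least $7/8$ there is no neutral item in the $T$ batches.

Assume that these four events hold, which has probability at least $1/2$. Cut the sequence of batches just before each active batch. Each piece has at most $g$ batches. Suppose that the piece starting at the active batch $j$ contains a replacement, the first one being at $j'$. Then $z_{j'-1}=z_{j-1}$ is exposed at $j'$, so $E_j$ occurs. The total number of replacements is therefore at most $g(1+C\ell^{p+2})$, which is less than $K$ for $C_4$ large. Hence $J=T$. ∎

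### 3.3 Large values of $t$

A state at the lower corner of its box loses nothing when it is replaced. A long batch makes it cheap to move there.

**Theorem 2** *Whp, $\varepsilon^*\le C(\varepsilon^2+\ell^{2p+4}/t^2)$.*

**Proof:** We may assume $t\ge C\ell^{p+2}$, since otherwise the bound exceeds $\varepsilon$. Then Proposition 3 applies with $U=b$.

Let $s$ be a leader for $\lambda$, and take $\tau=t$. Let $G$ be the greedy sum of the next batch, and let $u$ be the lower corner of the box of $s+G$ at the next trimming. With probability at least $1-\varepsilon$, flips in this batch produce a state $y$ with
$$v(y)\in u+[0,\varepsilon^2]^p\qquad\text{and}\qquad\lambda\cdot y\ge\lambda\cdot(s+G)-C(b+\ell^{p+2})^2/t .$$
Since $u$ is a grid point, Proposition 1(a) provides a kept state $\ge(u,-w(y))$. In this case, take $D=(u,-w(y))-s$. Otherwise, take $D=G-b\mathbf 1$. Then
$$
\mathbb EL\le C\frac{(b+\ell^{p+2})^2}{t}+2\varepsilon^2+2\varepsilon b\le Ct\Big(\varepsilon^2+\frac{\ell^{2p+4}}{t^2}\Big),
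$$
and Proposition 4 applies. ∎

## 4 Lower bounds on the a posteriori error

By Proposition 2(b), it is enough to show that every output state has large regret for one fixed $\lambda\in\Lambda_0$. We treat boxes much larger than an item (Section 4.1), then smaller boxes (Section 4.2), and finally sorted items (Section 4.3).

### 4.1 Large boxes

When boxes are large, a kept state must lie close to a lower face of its box. A solution whose profits grow at a steady rate cannot keep doing so. We state this in a form that also applies to sorted items.

**Proposition 5** *Let $0<\sigma\le1$. Let $x^0$ be a solution whose contributions $x^0_kv^k$, $k\le\sigma n$, are independent and identically distributed, with a mean $\nu$ whose coordinates are all positive. There are constants $A,\zeta>0$, depending only on $p$, $\sigma$ and $\nu$, such that for $t\ge A/\varepsilon$, whp every output solution $x$ satisfies*
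$$\sum_{k\le\sigma n}|x_k-x_k^0|\,\|v^k\|_\infty\ge\zeta\varepsilon n .$$

**Proof:** In this proof, constants may depend on $\sigma$ and $\nu$. Divide the batches with indices in $[\sigma m/2,\sigma m-1]$ into blocks of $p+1$ consecutive batches, ignoring any remainder.

Consider the block $j,\dots,j+p$, and put $\xi=j/m$. For an objective $i$ and indices $j\le j'<j''\le j+p$, let $G$ be the $i$-th profit of $x^0$ in batches $j'+1,\dots,j''$. Define
$$
H(\xi)=\frac{G/(t\nu_i)-d\,(j''-j')\ln(n\xi\nu_i)}{(d+1)\ln(1+\varepsilon)\,\xi^{d+1}} .
$$
Let $\eta>0$ be a small constant. Call the block *regular* if $x^0$ gains at least $t\nu/2$ in each of its batches, and $H(\xi)$ is at distance more than $\eta$ from $\mathbb Z$ for every choice of $i,j',j''$.

We first show that whp at least half of the blocks are regular. Fix $i$, $j''-j'$ and a value $G\in[t\nu_i/2,pt]$. For large $n$, the function $H$ is monotone on $[\sigma/2,\sigma]$ and satisfies $cM\le|H'|\le CM$. Here $M=1/\varepsilon$ if $d=0$, and $M=(\ln n)/\varepsilon$ if $d\ge1$. The set where $H$ is within $\eta$ of an integer thus consists of at most $CM$ intervals, each of length at most $C\eta/M$. It contains a fraction of at most $C\eta+o(1)$ of the block positions $\xi$.

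The law of $G$ does not depend on the block. Averaging over it, the expected fraction of irregular blocks is at most $C\eta+Ce^{-ct}+o(1)$. This is below $1/4$ for $\eta$ small and $A$ large. The blocks are independent, so the claim follows.

Now suppose that an output solution $x$ violates the conclusion. Then more than half of the blocks contribute at most $C\zeta\varepsilon t$ each to the sum in the statement. Choose a regular block among them. For $\zeta$ small, $x$ takes an item in each batch of this block.

At each of the $p+1$ trimmings of the block, some coordinate of the offset of the restriction of $x$ is below $1$. Otherwise, removing an item of the current batch would give a lighter state in the same box, contrary to Proposition 1(b). By the pigeonhole principle, the same coordinate $i$ has this property at two trimmings $j'<j''$. Let $V'$ and $V''$ be the $i$-th profits of the two restrictions. Both equal $n\xi\nu_i$ up to a relative error of $C\zeta\varepsilon+o(1)$. Since $\delta_{j'},\delta_{j''}\ge c\varepsilon t/n$, the numbers $(\ln V')/\delta_{j'}$ and $(\ln V'')/\delta_{j''}$ are both within $C/(\varepsilon t)\le C/A$ of an integer.

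On the other hand, their difference is
$$
\frac{\ln(V''/V')}{\delta_{j''}}+\Big(\frac1{\delta_{j''}}-\frac1{\delta_{j'}}\Big)\ln V' .\tag{5}
$$
We have $|V''-V'-G|\le C\zeta\varepsilon t$. Up to factors $1+O(1/m)$, we also have
$$
\delta_{j''}=\frac{(d+1)\ln(1+\varepsilon)\,\xi^d}{m},\qquad
\frac1{\delta_{j''}}-\frac1{\delta_{j'}}=-\frac{d\,(j''-j')}{(d+1)\ln(1+\varepsilon)\,\xi^{d+1}} .
$$
Substituting shows that (5) differs from $H(\xi)$ by at most $C\zeta+o(1)$. So $H(\xi)$ is within $C/A+C\zeta+o(1)$ of an integer. For $A$ large and $\zeta$ small, this contradicts regularity. ∎

### 4.2 Smaller boxes

The corrections of Proposition 3 also work against the algorithm. They can turn the greedy continuation of a state into a lighter state in the same box, and the algorithm then prefers the latter.

**Proposition 6** *Let $A\ge1$ and $\lambda\in\Lambda_0$ be fixed. There are constants $c,C$, which may also depend on $A$, such that for $C\ell^{p+2}/\sqrt\varepsilon\le t\le A/\varepsilon$, whp every output state has regret at least $cn/t^2$.*

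**Proof:** Let $j_1=\lceil m/2\rceil$. Call a state of phase $j_1t$ or later *large* if its restriction to phase $j_1t$ has all its profits at least $c_0n/2$. Whp, the greedy solution has profits at least $c_0n-o(n)$ at that phase. A state that is not large then has at least $c_0n/4$ flipped items. By Proposition 2(c), its regret is at least $cn$. It remains to treat large states.

Let $j_1\le j\le m-2$. Condition on the first $j$ batches, and let $s\in\mathcal C^{jt}$ be large. Let $G$ be the greedy sum of batch $j+1$. We claim that
$$
\Pr\big(s+G\in\mathcal C^{(j+1)t}\big)\le1/2.\tag{6}
$$

Put $r=\theta\varepsilon t$, where $\theta\le1/A$ is a small constant. The boxes that can contain $s+G$ have sides at least $c\varepsilon t$. In any unit interval, the corresponding values with offset below $r$ thus have measure at most $r(2+C/(\varepsilon t))\le C\theta$.

Except with probability $e^{-ct}$, the batch contains an item with $\lambda\cdot a>0$. The first such item has a bounded density, given its position and the other items. So, for $\theta$ small, the offset of $s+G$ is at least $r\mathbf 1$ with probability at least $3/4$.

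By Proposition 3 with $U=1$, with probability at least $1-\varepsilon$, flips in the batch change the profit by a vector $\Delta v\in[-r,-r/2]^p$, with regret at most $C\ell^{2p+4}/t$. The corresponding change $\Delta w$ of weight satisfies
$$
\lambda_{p+1}\Delta w\le\lambda_v\cdot\Delta v+C\ell^{2p+4}/t\le-c\theta\varepsilon t+C\ell^{2p+4}/t<0,
$$
by the lower bound on $t$. When both events occur, Proposition 1(b) shows that $s+G$ is not kept. This proves (6).

By (F1), $\mathbb Ee^{-\beta|\lambda\cdot a|}\le C/\beta$ for all $\beta>0$. Choose $\beta=C_6t$ so that $(1+C/\beta)^t\le1.1$. Let $Z_j$ be the sum of $e^{-\beta R(s)}$ over $s\in\mathcal C^{jt}$, restricted to large states when $j\ge j_1$.

Every state of $\mathcal C^{(j+1)t}$ arises from a state of $\mathcal C^{jt}$ and a set of flips in batch $j+1$. The non-empty sets of flips contribute an expected factor of at most $(1+C/\beta)^t-1\le0.1$. The empty set contributes at most $1$, and by (6) at most $1/2$ when $j\ge j_1$. Hence
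$$\mathbb EZ_{m-1}\le1.1^{\,j_1}\,0.6^{\,m-1-j_1}\le C\cdot0.82^m .$$
By Markov's inequality, $Z_{m-1}\le0.9^m$ whp. Every large state of $\mathcal C^{(m-1)t}$ then has regret at least $m/(10\beta)\ge cn/t^2$, and so does every output state that extends it. ∎

**Theorem 3** *If $t\ge C\ell^{p+2}/\sqrt\varepsilon$, then whp $\varepsilon^*\ge c(\varepsilon^2+1/t^2)$.*

**Proof:** Fix $\lambda\in\Lambda_0$. Let $A\ge1$ and $\zeta$ be given by Proposition 5 for the $\lambda$-greedy solution and $\sigma=1$.

If $t\ge A/\varepsilon$, whp every output solution flips at least $\zeta\varepsilon n$ items. By Proposition 2(c), its regret is at least $c\varepsilon^2n$. If $t<A/\varepsilon$, its regret is at least $cn/t^2$ by Proposition 6. In both cases the regret is at least $c(\varepsilon^2+1/t^2)n$, and Proposition 2(b) concludes. ∎

### 4.3 Sorted items

Bazgan et al. (2009) process first the items whose worst rank, among the $p$ orders by profit-to-weight ratio, is best. We consider the analogous order based on the ratios themselves. The two orders coincide for $p=1$.

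**Theorem 4** *Let $(v,w)$ be uniform on $[0,1]^{p+1}$, and let the items be processed in decreasing order of $\psi=\min_iv_i/w$. If $t\ge C/\varepsilon$, then whp $\varepsilon^*\ge c\varepsilon$.*

**Proof:** Take $\lambda\in\Lambda_0$ with $\lambda_1=\dots=\lambda_p$, and put $\psi_0=\max\{1,2\lambda_{p+1}/\|\lambda_v\|_1\}$. An item with $\psi\ge\psi_0$ satisfies
$$\lambda\cdot a\ge\lambda_v\cdot v/2\ge c\|v\|_\infty .$$
Let $\sigma=\Pr(\psi\ge\psi_0)/2$. Whp, the first $\sigma n$ items all have $\psi\ge\psi_0$, and the greedy solution takes all of them.

For $\psi\ge1$, the joint density of $(v,\psi)$ is $\psi^{-2}\min_iv_i$. Given all the values of $\psi$, the profit vectors of these items are therefore independent, with density proportional to $\min_iv_i$. Proposition 5 applies conditionally, with $x^0$ the greedy solution. It shows that whp every output solution has regret at least $c\zeta\varepsilon n$. Proposition 2(b) concludes. ∎

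## 5 Impact of the frequency

Theorems 1–4 and the a priori guarantee give the bounds of Table 1.

**Table 1:** Bounds on the a posteriori error, valid whp for fixed small $\varepsilon$ as $n\to\infty$

| Order of the items | Frequency | Lower bound | Upper bound |
|---|---|---|---|
| as generated | $t=1$ | none proved | $C\varepsilon^2\ell^{2p+6}$ |
| as generated | $t=\lceil C\ell^{p+2}/\sqrt\varepsilon\rceil$ | $c\varepsilon/\ell^{2p+4}$ | $\varepsilon$ |
| as generated | $C\ell^{p+2}/\sqrt\varepsilon\le t\le1/\varepsilon$ | $c/t^2$ | $C\ell^{2p+4}/t^2$ |
| as generated | $t\ge\ell^{p+2}/\varepsilon$, e.g. $\lfloor\log n\rfloor$ | $c\varepsilon^2$ | $C\varepsilon^2$ |
| sorted, uniform items | $t\ge C/\varepsilon$, e.g. $\lfloor\log n\rfloor$ | $c\varepsilon$ | $\varepsilon$ |

The position of the peak has a simple informal explanation. The cheapest flip in a batch has regret of order $1/t$, and a box has side of order $\varepsilon t$. When $\varepsilon t$ is much smaller than $1/t$, most batches create no new rival for a good state. When it is much larger, there are so many cheap rivals that one of them lies almost at the corner of the box. Neither protection is available when $t$ is near $\varepsilon^{-1/2}$.

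With $t=\lfloor\log n\rfloor$ and unsorted items, a small target accuracy $\eta$ is reached whp by choosing $\varepsilon=c\sqrt\eta$, and this order of magnitude cannot be increased. Each objective then needs fewer grid intervals than with $\varepsilon=\eta$, by a factor of order $\eta^{-1/2}$. In our setting, this quantifies the advice of Bazgan et al. (2009) to run the scheme with an inflated $\varepsilon$.

Their measurements are not a direct test of Table 1. They use sorted items, additional dominance relations and small values of $t$. For 700 uniform items, they report errors of $0.0060$, $0.0200$ and $0.0337$ for $\varepsilon=0.1$, $0.3$ and $0.5$, which is close to linear in $\varepsilon$. Table 1 exhibits two mechanisms that produce nearly linear behavior: an intermediate frequency, and sorting. Our asymptotic results do not say whether either is responsible at this size.

## 6 Conclusions

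On random instances taken in the order of generation, trimming at every phase makes an error of at most $\varepsilon^2$, up to logarithmic factors. Trimming at every $\lfloor\log n\rfloor$-th phase makes an error of exact order $\varepsilon^2$, which does not vanish as the instance grows. The frequency and the order of the items are usually chosen for speed, and they leave the a priori guarantee unchanged. Each of them can nevertheless change the exponent of the actual error.

One part of the picture is missing. For $t$ below $\varepsilon^{-1/2}$, we expect the bound $\varepsilon^2t^2$ to be tight up to logarithmic factors, but we have proved only the upper bound. The effect of the complementary dominance relations, and of sorting when $t$ is small, also remains open.
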